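# External Risk Scores in the High-Dimensional Cox Model: First-Order Risk Equivalence with Gaussian Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** A published risk score can improve a Cox model fitted to a cohort from another population. We determine the best possible improvement, to first order, when the dimension grows with the sample size $n$. We assume sub-Gaussian, well-conditioned covariates and standard conditions on follow-up. The heterogeneity between the populations may range over any bounded set with local metric entropy $o(n)$. We prove that a risk function satisfying a continuity condition is attainable from censored data if and only if it is locally attainable from Gaussian summary statistics with the same information matrix. The equivalence holds up to a factor $1+o(1)$ in sample size and an error of smaller order than entropy divided by $n$. It covers partial-likelihood Kullback–Leibler loss and squared error, with the baseline hazard, censoring law and covariate law unknown. For small heterogeneity, we give an explicit, nearly Bayes optimal estimator whose error bound is free of the dimension. As an application, we obtain the first-order minimax Kullback–Leibler risk in closed form when the published effects may all change and a sparse set of further variants is missing from the score.

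**Key words:** Data integration; Kullback–Leibler information; Local asymptotic minimaxity; Polygenic hazard score; Transfer learning.

## 1. Introduction

Polygenic hazard scores are mostly trained in cohorts of European ancestry and lose accuracy elsewhere. An investigator studying another population typically has the published score, no external baseline hazard, and a modest internal cohort with censored outcomes. Wang et al. (2023) proposed CoxKL for this setting. It penalizes the internal partial likelihood by a Kullback–Leibler (KL) discrepancy from the external score. Their theory, for a fixed number $p$ of covariates, states that some range of penalty weights lowers the asymptotic mean squared error.

Their application has many more variants than subjects, and it raises two questions. How small can the risk be made by any use of the external score? And can the polygenic methods built for quantitative traits be carried over without loss? Their Remark 2 notes that censoring prevents a direct application of those methods.

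Earlier work answers parts of these questions. In fixed dimension, partial likelihood is efficient (Begun et al., 1983), and Hansen (2016) gives a local minimax theory of shrinkage in parametric models. Wang and Lin (2026) construct safe transfer estimators from normal or asymptotically normal summary statistics. Li, Shen and Ning (2023) and Zheng et al. (2026) develop transfer methods for the Cox model, the latter with convergence rates. In high dimension, the bounds of Huang et al. (2013) for the Cox lasso and of Li, Cai and Li (2022) for linear transfer learning hold up to constants. Sharp results concern particular problems, such as sparse linear regression with isotropic Gaussian design (Guo et al., 2024) and the maximum partial likelihood estimator with Gaussian design (Ye, Zhang and Zhou, 2022). General reductions to a Gaussian model, such as that of Grama and Nussbaum (1998), use Le Cam's distance. They require smoothness above $1/2$, which corresponds to an effective dimension of $o(n^{1/2})$.

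We give a reduction that holds for every effective dimension $o(n)$. Under the regularity conditions of Section 4, the results are as follows.

1. For heterogeneity of size $\varepsilon$, any Gaussian posterior mean with a prior on that scale can be run on stratified Cox score statistics. Its KL risk, averaged over a window of sample sizes, matches the Gaussian risk to within $O(\varepsilon^{9/4})$, whatever $p$ is (Theorem 1).
2. For bounded heterogeneity in any set with local entropy $o(n)$, the Cox model and its local Gaussian experiments attain the same stable risk functions to first order (Theorem 2, the main result).
3. For a score with $k$ published and at most $s$ missing variants, the first-order minimax KL risk has a closed form. One estimator attains it at every level of heterogeneity (Theorem 3).

The proofs do not approximate the log-likelihood to within $o(1)$, since its cubic term may diverge. They compare expected log marginal likelihoods and recover risks from their increments. The comparison is Lindeberg's replacement method (Chatterjee, 2006), used for channel universality by Krzakala, Xu and Zdeborová (2016) and, with mismatched models, by Zou and Reeves (2026). The link between information and squared error is due to Guo, Shamai and Verdú (2005) and Verdú (2010). Averaging Bayes rules over sample sizes follows Yang and Barron (1999), and localization by a pilot estimator follows Le Cam (1973). What is new here is the two-sided frequentist equivalence, its validity with unknown nuisance parameters, and the resulting constants.

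Section 2 sets out the model and Section 3 the estimators. Section 4 states the equivalence, Section 5 applies it, and Section 6 discusses its limits. All proofs are in the Supporting Information.

## 2. Notation and Model Setup

We write $|u|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $\preceq$ for the positive semidefinite order.

### 2.1 Internal Cox model and external risk score

A subject has covariates $Z\in\mathbb R^p$, an event time $T$ and a censoring time $T^c\le\tau$. The two times are independent given $Z$. We observe independent copies of $(X,\delta,Z)$, where $X=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$. Put $Y(t)=1\{X\ge t\}$. The hazard is
$$
\lambda(t\mid Z)=\lambda_0(t)e^{f(Z)},\qquad f(Z)=r(Z)+Z^\top\Delta ,
$$
and $\Lambda_0$ is the cumulative baseline hazard. The external score $r$ is known and need not be linear. The vector $\Delta$ is the heterogeneity. When $r(Z)=Z^\top\widetilde\beta$, it is the difference $\beta_0-\widetilde\beta$ between the internal and external coefficients.

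A *law* $P$ specifies $\Delta=\Delta_P$, $\lambda_0$ and the distribution of $(Z,T^c)$. With $W(t)=Y(t)e^{f(Z)}$, define
$$
s_0(t)=EW(t),\qquad \bar z(t)=\frac{E\{W(t)Z\}}{s_0(t)},\qquad H_P=\int_0^\tau E\big[W(t)\{Z-\bar z(t)\}^{\otimes2}\big]\,d\Lambda_0(t).
$$
Thus $H_P$ is the partial-likelihood information per subject.

A law $P'$ is an *$\varepsilon$-neighbor* of $P$ if it has the same distribution of $(Z,T^c)$, satisfies $|\Delta_{P'}-\Delta_P|\le\varepsilon$, and has baseline hazard $\lambda_0e^g$ with $\sup|g|\le\varepsilon$. The usual least favorable submodel through $P$ consists of the laws $P_\theta$ with hazards
$$
\lambda(t\mid Z)\exp[\theta^\top\{Z-\bar z(t)\}].
$$
The heterogeneity of $P_\theta$ is $\Delta_P+\theta$.

### 2.2 Losses and Gaussian summary statistics

For an error $u=\widehat\Delta-\Delta_P$, let
$$
D_P(u)=\int_0^\tau \log E\Big[\frac{W(t)}{s_0(t)}e^{u^\top\{Z-\bar z(t)\}}\Big]\,s_0(t)\,d\Lambda_0(t).
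$$
This is the population value, per subject, of the accumulated KL information of Wang et al. (2023) from the true score to the fitted one. We use two losses, each with an associated matrix:

- *KL loss:* $L_P(u)=2D_P(u)$, with $Q_P=H_P$.
- *Squared error:* $L_P(u)=\|u\|_Q^2$, with $Q_P=Q$, for a given matrix $0\preceq Q\preceq I$.

In the Gaussian experiment $\mathcal G(A)$, the matrix $A$ is known and one observes $S\sim\mathcal N(A\Delta,A)$. This is the working model of summary-statistic methods such as that of Vilhjálmsson et al. (2015). We compare $n$ censored records with $\mathcal G(nH_P)$ under the loss $\|\cdot\|_{Q_P}^2$. Estimators may be randomized.

## 3. Proposed Methods

### 3.1 Summary statistics at the external score

Suppose first that $|\Delta|\le\varepsilon$ for a small $\varepsilon$. Divide the subjects into consecutive strata of size $b=\lceil\varepsilon^{-1/4}\rceil$. At each failure time $t_l$ in stratum $j$, weight the members of that stratum in proportion to $Y_i(t_l)e^{r(Z_i)}$. Let $\widetilde Z_l$ and $\widetilde V_l$ be the weighted mean and covariance of their covariates, and let $Z_{(l)}$ belong to the subject who fails. Set
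$$
U_j=\sum_l(Z_{(l)}-\widetilde Z_l),\qquad V_j=\sum_l\widetilde V_l,\qquad \ell_j(\theta)=\theta^\top U_j-\tfrac12\theta^\top V_j\theta .
$$
The vectors $\widetilde Z_l$ are stratified versions of the externally weighted averages in CoxKL.

### 3.2 Estimation under small heterogeneity

For a prior $\pi$ on $\{|\theta|\le\varepsilon\}$ and integers $0\le J_0<J_1$, define
$$
m_J=\frac{\int\theta\exp\{\sum_{j\le J}\ell_j(\theta)\}\,d\pi(\theta)}{\int\exp\{\sum_{j\le J}\ell_j(\theta)\}\,d\pi(\theta)},\qquad 
\widehat\Delta_\pi=\frac1{J_1-J_0}\sum_{J=J_0}^{J_1-1}m_J .
$$
Each $m_J$ is the Gaussian posterior mean with $(S,A)$ replaced by $(\sum U_j,\sum V_j)$. No nuisance parameter is estimated.

### 3.3 Extension to bounded heterogeneity

When $\Delta$ need not be small, we use three independent parts of the cohort. A small first part gives a pilot estimate $\check\Delta$, and the external score is updated to $r+Z^\top\check\Delta$. A small second part estimates information distances between the candidate parameters near $\check\Delta$. The remaining subjects are analyzed as above, with a prior chosen by minimax duality and a small added Gaussian perturbation. Sections S4 and S5 give the construction.

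## 4. Theoretical Properties

Fix $\kappa\ge2$, and let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm. The conditions on a law are:

- **(C1)** $\|u^\top Z\|_{\psi_2}\le\kappa|u|$ for all $u$, $\|r(Z)\|_{\psi_2}\le\kappa$, and $|\Delta|\le\kappa$.
- **(C2)** $\operatorname{Var}(Z)\succeq\kappa^{-1}I$.
- **(C3)** $\kappa^{-1}\le\Lambda_0(\tau)\le\kappa$ and $P(T^c=\tau\mid Z)\ge\kappa^{-1}$.

The covariates may be discrete and correlated, and censoring may depend on them. The positive constants $c$, $C$ and $\varepsilon_0$ depend only on $\kappa$.

**Theorem 1.** *Let $P$ satisfy (C1)–(C3), let $0<\varepsilon\le\varepsilon_0$, and let $\pi$ be any prior on $\{|\theta|\le\varepsilon\}$.*

*(a) Suppose $|\Delta_P|\le\varepsilon$, and let $H\succeq0$ satisfy $\|H-H_P\|_{\rm op}\le\varepsilon^{1/4}$. Let $\mathcal R_\pi(t)$ be the risk at $\Delta_P$, under $\|\cdot\|_H^2$, of the $\pi$-posterior mean in $\mathcal G(tH)$. Then*
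$$
\left|\frac1{J_1-J_0}\sum_{J=J_0}^{J_1-1}\Big[E_P\,2D_P(m_J-\Delta_P)-\mathcal R_\pi(Jb)\Big]\right|\le \frac{CJ_1}{J_1-J_0}\,\varepsilon^{9/4}.
$$

*(b) Suppose $\Delta_P=0$, and let $\operatorname{mmse}_\pi(t)$ be the Bayes risk in $\mathcal G(tH_P)$ under $\|\cdot\|^2_{Q_P}$. For either loss, every $\gamma\in(0,1]$ and every estimator based on $n$ individual records,*
$$
\int E_{P_\theta}L_{P_\theta}(\widehat\Delta-\theta)\,d\pi(\theta)\ \ge\ \operatorname{mmse}_\pi\{(1+\gamma)n\}-C\varepsilon^3/\gamma .
$$

Neither bound involves $p$ or the form of the prior. Take $J_1=\lfloor n/b\rfloor\ge1$ and $J_0=\lfloor(1-\gamma)J_1\rfloor$. By (a) and convexity, the KL Bayes risk of $\widehat\Delta_\pi$ along $P_\theta$ is at most $\operatorname{mmse}_\pi(bJ_0)+C\varepsilon^{9/4}/\gamma$. By (b), no analysis of the individual records improves on this at the scale $\varepsilon^2$, apart from a small change in sample size.

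For the main result, $p$, $r$ and $Q$ may depend on $n$. The heterogeneity lies in a set $\Theta_n\subset\{|\Delta|\le\kappa\}$, and $\Theta_n(x,h)$ denotes $\{y\in\Theta_n:|y-x|\le h\}$. We assume:

- **(C4)** There is a sequence $\rho_n\to0$ with $n\rho_n^2\to\infty$ and the following property. For each $\zeta\in(0,1)$ there is $A_\zeta$ such that, for all $n$, $x$ and $h\ge\rho_n$, every $\zeta h$-separated subset of $\Theta_n(x,h)$ has at most $\exp(A_\zeta n\rho_n^2)$ points.

The number $n\rho_n^2$ is the effective dimension. It can be taken as $p$ for unstructured heterogeneity and as $s\log(ep/s)$ for $s$-sparse heterogeneity. No convexity or symmetry is required.

Let $\mathcal P_n$ be any family of laws satisfying (C1)–(C3) with $\Delta_P\in\Theta_n$. It may be one law or all such laws. Let $\mathcal P_n(M)$ contain the $M\rho_n$-neighbors of its members whose heterogeneity lies in $\Theta_n$.

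A *benchmark* is a sequence of functions $R_n(\Delta,H)\ge0$. It is *stable* if for all $\gamma>0$ and $K\ge1$ there is $\zeta>0$, independent of $n$, such that
$$
|R_n(\Delta,H)-R_n(\Delta',H')|\le\gamma\rho_n^2
$$
whenever $\Delta,\Delta'\in\Theta_n$, $|\Delta-\Delta'|\le\zeta\rho_n$, the eigenvalues of $H$ and $H'$ lie in $[1/K,K]$, and
$$
\big|\|y-y'\|_H^2-\|y-y'\|_{H'}^2\big|\le\zeta\rho_n^2\quad\text{for all }y,y'\in\Theta_n(\Delta,\rho_n/\zeta).
$$

**Theorem 2.** *Assume (C1)–(C4), take either loss, and let $R_n$ be a stable benchmark. The following statements are equivalent.*

*(A) For all $\gamma>0$ and $M\ge1$, and all large $n$, some estimator based on $\lfloor(1+\gamma)n\rfloor$ censored records satisfies*
$$
E_PL_P(\widehat\Delta-\Delta_P)\le R_n(\Delta_P,H_P)+\gamma\rho_n^2\qquad\text{for every }P\in\mathcal P_n(M).
$$

*(B) For all $\gamma>0$ and $M\ge1$, all large $n$, and each $P\in\mathcal P_n$, some estimator in $\mathcal G\{(1+\gamma)nH_P\}$ satisfies*
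$$
E_\Delta\|\widehat\Delta-\Delta\|_{Q_P}^2\le R_n(\Delta,H_P)+\gamma\rho_n^2\qquad\text{for every }\Delta\in\Theta_n(\Delta_P,M\rho_n).
$$

The estimator in (B) may depend on $P$, whereas a single estimator serves all laws in (A). Any Gaussian oracle inequality with a stable right side therefore has a Cox counterpart with the same leading constant. Local Gaussian lower bounds carry over in the same way. Constant benchmarks give a local asymptotic minimax theorem in growing dimension, and nonconstant benchmarks describe adaptation to unknown heterogeneity.

## 5. Application: The Value of a Published Polygenic Hazard Score

Suppose the first $k$ covariates are the published variants, whose effects may all differ in the internal population. Among the other $p'=p-k$ variants, at most $s$ have effects that the score omits. Let $\Theta_n$ be the set of such $\Delta$ with $|\Delta|\le\kappa$. Let $\mathcal P_n$ contain all laws satisfying (C1)–(C3) with $\Delta_P\in\Theta_n$. Define
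$$
\alpha_n=\frac kn,\qquad \sigma_n=\frac{2s\log(p'/s)}n,\qquad 
R_n^*(d)=\min(d,\sigma_n)+\frac{\alpha_n(d-\sigma_n)_+}{\alpha_n+(d-\sigma_n)_+},
$$
with $\sigma_n=0$ when $s=0$, and $0/0=0$. We measure heterogeneity by $d=\|\Delta_P\|^2_{H_P}$. For small $\Delta_P$, this is to first order the KL loss of the unmodified external score.

**Theorem 3.** *Suppose that $s\equiv0$ or $p'/s\to\infty$. Suppose also that $\rho_n^2=\alpha_n+\sigma_n\to0$ and $n\rho_n^2\to\infty$.*

*(a) There is an estimator based on $n$ records, using only $r$, $k$, $s$ and $\kappa$, such that uniformly over $P\in\mathcal P_n$,*
$$
E_P\,2D_P(\widehat\Delta-\Delta_P)\le R_n^*(\|\Delta_P\|_{H_P}^2)+o(\rho_n^2).
$$

*(b) Let $P^0\in\mathcal P_n$ have $\Delta=0$ and $2/\kappa\le\Lambda_0(\tau)\le\kappa/2$, and let $d_n\ge0$ be arbitrary. Every estimator based on $n$ records satisfies*
$$
\sup_P E_P\,2D_P(\widehat\Delta-\Delta_P)\ge R_n^*(d_n)-o(\rho_n^2).
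$$
*The supremum is over $P\in\mathcal P_n$ with $\|\Delta_P\|^2_{H_P}\le d_n$ that share the distribution of $(Z,T^c)$ with $P^0$.*

Censoring and linkage disequilibrium enter this formula only through $d$. Its two extreme cases behave differently.

*Remark 1 (dense heterogeneity).* If $k=p\to\infty$ and $p=o(n)$, the optimal risk is $d(p/n)/(d+p/n)$. In the Gaussian experiment, CoxKL divides the unbiased estimate of $\Delta$ by $1+\eta$. Its risk $(p/n+\eta^2d)/(1+\eta)^2$ equals the optimum at $\eta=p/(nd)$. So no method for censored data can improve, in the worst case, on this bias–variance trade-off. At $d=p/n$, integration halves the risk of either source alone.

*Remark 2 (sparse heterogeneity).* If $k=0$, the optimal risk is $\min\{d,\,2s\log(p/s)/n\}$. In the worst case, the internal data yield no first-order improvement until $d$ exceeds $2s\log(p/s)/n$. With $r=0$, Theorem 3 also gives the minimax value of $ED_P$ in ordinary sparse Cox regression. It is $\{1+o(1)\}s\log(p/s)/n$ whenever $p/s\to\infty$ and this quantity tends to zero.

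## 6. Discussion

Under (C1)–(C4), the first-order limits of integrating an external score are those of a Gaussian problem. The absence of an external baseline hazard causes no difficulty, and the internal nuisance parameters matter only through $H_P$.

The results have limits. They assume a correct Cox model and do not address the C-index. The errors in Theorems 2 and 3 are additive, so risks much smaller than $\rho_n^2$ are not resolved. Heterogeneity of constant size with effective dimension comparable to $n$ is not covered. The estimator of Theorem 1 is explicit, but those of Theorems 2 and 3 search over nets and are not computationally efficient. Nothing here shows that cross-validated CoxKL or CoxKL-LASSO attains the bounds.

## Supporting Information

Replacing $r$ by $r+Z^\top x$ with $|x|\le\kappa$, or passing to a $1$-neighbor, preserves (C1)–(C3) with a larger constant. We use this without comment.

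### S1. Preliminary bounds

**Lemma 1.** *Assume (C1)–(C3).*

*(a) We have $c\le s_0(t)\le C$, $|\bar z(t)|\le C$ and $cI\preceq H_P\preceq CI$.*

*(b) The function $D_P$ is convex and nonnegative, and $\big|2D_P(u)-\|u\|^2_{H_P}\big|\le C|u|^3$ for $|u|\le2\kappa$.*

*(c) If $P'$ is an $\varepsilon$-neighbor of $P$ with $\varepsilon\le1$, then $\|H_P-H_{P'}\|_{\rm op}\le C\varepsilon$. For any function $\phi$ of one record,*
$$
|E_P\phi-E_{P'}\phi|\le C\varepsilon(E_P\phi^2+E_{P'}\phi^2)^{1/2}.
$$

*Proof.* (a) We have $\kappa^{-1}e^f\exp(-\kappa e^f)\le E\{W(t)\mid Z\}\le e^f$, and $f$ is sub-Gaussian. This gives the bounds on $s_0$, and Cauchy–Schwarz gives the other upper bounds. For a unit vector $u$, (C2) gives $E\{u^\top(Z-\bar z)\}^2\ge1/\kappa$. For a large constant $K$, the event $|f|>K$ contributes at most $1/(2\kappa)$ to this expectation. Off that event, $E(W\mid Z)\ge c$. Integration over $t$ gives $H_P\succeq cI$.

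(b) The integrand is the cumulant generating function of a centered vector. Its unit projections have bounded exponential moments of each fixed order. Apply Taylor's theorem.

(c) The log hazard ratio $g$ satisfies $|g|\le\varepsilon+|Z^\top(\Delta_{P'}-\Delta_P)|$. The KL divergence between the laws of one record is therefore $E_P\int W(e^g-1-g)\,d\Lambda_0\le C\varepsilon^2$. It bounds the squared Hellinger distance, so Cauchy–Schwarz gives the inequality for $\phi$. Finally,
$$
u^\top H_Pu=\min_aE_P[\delta\{u^\top Z-a(X)\}^2].
$$
Under both laws the minimizing function $a$ is bounded by $C|u|$. Apply the inequality for $\phi$ at each minimizer. ∎

### S2. Increments of the log marginal likelihood

Let $\mathcal T\subset\{|\theta|\le\varepsilon\}$ and $|\theta_0|\le\varepsilon$. A random function $\xi$ on $\mathcal T$ has *type* $(b,H,\theta_0,\omega)$ if, for every probability measure $w$ on $\mathcal T$ with mean $m_w$,
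$$
\Big|E\log\int e^{\xi}\,dw+\frac b2\|m_w-\theta_0\|_H^2\Big|\le b\omega. \tag{1}
$$

**Lemma 2.** *Let $\Psi$ be a centered random vector with covariance $A$, and let $0<a\le1$. Suppose that for each $\theta\in\mathcal T$, with $u=\theta-\theta_0$ and $\xi=\xi(\theta)$,*
$$
\|u^\top\Psi\|_{L^3}\le Ca,\quad \|\xi-u^\top\Psi\|_{L^3}\le Ca^2,\quad \big|E\xi+\tfrac12\|u\|_A^2\big|\le Ca^3,\quad Ee^{\xi}1\{\xi>1\}\le Ca^3 .
$$
*Then $E\log\int e^\xi dw=-\frac12\|m_w-\theta_0\|_A^2+O(a^3)$, uniformly in $w$.*

*Proof.* Write $\langle\cdot\rangle$ for integration against $w$. We first show that, pathwise,
$$
\big|\log\langle e^\xi\rangle-\langle\xi\rangle-\tfrac12\langle\xi^2\rangle+\tfrac12\langle\xi\rangle^2\big|\le C\big\langle|\xi|^3+e^\xi1\{\xi>1\}\big\rangle. \tag{2}
$$
Let $\tilde\xi$ be $\xi$ clipped to $[-1,1]$. For $\tilde\xi$, inequality (2) is Taylor's theorem for $x\mapsto\log\langle e^{x\tilde\xi}\rangle$. Jensen's inequality and $\log x\le x-1$ give
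$$
-e^2\langle|\xi-\tilde\xi|\rangle\le\log\langle e^\xi\rangle-\log\langle e^{\tilde\xi}\rangle\le e\langle e^\xi1\{\xi>1\}\rangle .
$$
Also $|\xi-\tilde\xi|\le\min(\xi^2,|\xi|^3)$, $|\xi^2-\tilde\xi^2|\le|\xi|^3$ and $\langle|\xi|\rangle\langle\xi^2\rangle\le\langle|\xi|^3\rangle$. These prove (2).

The hypotheses give $E\xi(\theta)\xi(\theta')=u^\top Au'+O(a^3)$. Hence $E(\langle\xi\rangle+\frac12\langle\xi^2\rangle)=O(a^3)$ and $E\langle\xi\rangle^2=\|m_w-\theta_0\|_A^2+O(a^3)$. Take expectations in (2). ∎

No supremum over $\theta$ occurs inside an expectation, which is why the dimension does not enter.

**Lemma 3.** *Assume (C1)–(C3) and $\varepsilon\le\varepsilon_0$.*

*(i) If $\Delta_P=\theta_0$ and $b=\lceil\varepsilon^{-1/4}\rceil$, then $\ell_1(\cdot)-\ell_1(\theta_0)$ has type $(b,H_P,\theta_0,C\varepsilon^{9/4})$. Also $\|EV_1/b-H_P\|_{\rm op}\le C\varepsilon^{1/4}$.*

*(ii) If $\Delta_P=0$ and one record is drawn from $P_{\theta_0}$, then $\theta\mapsto\log(dP_\theta/dP_{\theta_0})$ has type $(1,H_P,\theta_0,C\varepsilon^3)$.*

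*(iii) If $0\preceq H\preceq CI$ and $1\le b\le\lceil\varepsilon^{-1/4}\rceil$, the log-likelihood ratio against the true value $\theta_0$ in $\mathcal G(bH)$ has type $(b,H,\theta_0,Cb^{1/2}\varepsilon^3)$.*

*Proof.* (i) Let $U^\circ,V^\circ$ be $U_1,V_1$ computed with the true score $f$ in place of $r$. Then $U^\circ$ is the terminal value of a martingale whose predictable variation is the compensator of $V^\circ$. So $EU^\circ=0$ and $\operatorname{Var}(U^\circ)=EV^\circ=:A$.

Put $G=\max_{i\le b}(|u^\top Z_i|+|\theta_0^\top Z_i|)$, so that $\|G\|_{\psi_2}\le Cb^{1/3}\varepsilon$. Under exponential tilting, the first two derivatives of a weighted mean are a weighted covariance and a weighted third central moment. There are at most $b$ failures. Hence, pathwise,
$$
\xi(\theta)=u^\top(U_1-V_1\theta_0)-\tfrac12u^\top V_1u=u^\top U^\circ-\tfrac12u^\top V^\circ u+O(bG^3).
$$
Moreover $|u^\top U^\circ|\le2bG$, $u^\top V^\circ u\le bG^2$ and $|\xi|\le2b(G+G^2)$. Let $a=b^{4/3}\varepsilon\le C\varepsilon^{2/3}$. The sub-exponential norm of $\xi$ is at most $Ca$, so $E|\xi|^3e^{|\xi|}\le Ca^3$ for small $\varepsilon_0$. Lemma 2 applies with $\Psi=U^\circ$, and $a^3/b\le C\varepsilon^{9/4}$.

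It remains to compare $A$ with $bH_P$. For a unit vector $v$, put $h_i=v^\top\{Z_i-\bar z(t)\}$, so that $EW_ih_i=0$. Then
$$
v^\top(bH_P-A)v=\int_0^\tau E\frac{(\sum_iW_ih_i)^2}{\sum_iW_i}\,d\Lambda_0 .
$$
The event $\sum W_i\ge bs_0/2$ contributes at most $2E(W_1^2h_1^2)/s_0\le C$ to the expectation. Its complement has probability at most $C/b^2$, by a fourth moment bound. There the ratio is at most $\sum W_ih_i^2$, so Cauchy–Schwarz bounds its contribution by $C$. Thus $\|A/b-H_P\|_{\rm op}\le C/b$, which proves the type.

The same tilting argument gives $|v^\top(V_1-V^\circ)v|\le Cb\max_i(v^\top Z_i)^2\max_i|\theta_0^\top Z_i|$. The right side has mean at most $Cb^2\varepsilon$, which proves the last assertion of (i).

(ii) Put $h(t)=Z-\bar z(t)$. Let $N(t)=\delta1\{X\le t\}$, with compensator $\Gamma$ under $P_{\theta_0}$. With $\Psi=\int h\,d(N-\Gamma)$,
$$
\xi(\theta)=u^\top\Psi-\int(e^{u^\top h}-1-u^\top h)\,d\Gamma .
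$$
Here $\Gamma(\tau)\le Ce^{|r(Z)|+|\theta_0^\top Z|}$ and $\sup_t|u^\top h|\le|u^\top Z|+C\varepsilon$. The first three hypotheses of Lemma 2 follow with $a=\varepsilon$ and $A=E_{P_{\theta_0}}\{\delta h(X)^{\otimes2}\}$. The fourth expectation equals $P_\theta(\xi>1)\le E_{P_\theta}|\xi|^3\le C\varepsilon^3$. Lemma 1(c) gives $\|A-H_P\|_{\rm op}\le C\varepsilon$.

(iii) Apply Lemma 2 with $\Psi=S-bH\theta_0$ and $a=b^{1/2}\varepsilon$. ∎

**Lemma 4.** *Let $\xi_1,\dots,\xi_J,\xi_1',\dots,\xi_J'$ be independent and of the same type $(b,H,\theta_0,\omega)$. For every finite nonzero measure $\mu$ on $\mathcal T$,*
$$
\Big|E\log\int e^{\sum_j\xi_j}d\mu-E\log\int e^{\sum_j\xi'_j}d\mu\Big|\le2Jb\omega .
$$

*Proof.* Replace $\xi_j$ by $\xi'_j$, one index at a time. At each step, condition on the other $J-1$ terms, and let $w$ be $\mu$ tilted by their sum and normalized. By (1), the step changes the expectation by at most $2b\omega$. ∎

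### S3. Proof of Theorem 1

(a) By Lemma 3, the Cox increments and the Gaussian increments both have type $(b,H,\Delta_P,\omega)$ with $\omega=C\varepsilon^{9/4}$. In either experiment, let $F_J=E\log\int\exp(\sum_{j\le J}\xi_j)\,d\pi$. Conditioning on the first $J$ increments gives
$$
\Big|F_{J+1}-F_J+\frac b2E\|m_J-\Delta_P\|_H^2\Big|\le b\omega .
$$
Sum over $J_0\le J<J_1$ and apply Lemma 4 at both endpoints. The two average quadratic risks differ by at most $12\omega J_1/(J_1-J_0)$. By Lemma 1(b), replacing $\|\cdot\|_H^2$ by $2D_P$ costs at most $C\varepsilon^{9/4}$.

(b) We first record two Gaussian facts. Draw $\theta_0\sim\pi$ and $S\sim\mathcal N(A\theta_0,A)$, and put
$$
F(A)=E\log\int e^{\theta^\top S-\|\theta\|_A^2/2}\,d\pi(\theta),\qquad \Sigma(A)=E\{E(\theta_0\mid S)^{\otimes2}\}.
$$
The matrix $\Sigma(A)$ is increasing in $A$, by conditional Jensen. For $A'\succeq0$, the identity of Guo, Shamai and Verdú (2005) reads
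$$
F(A+A')-F(A)=\frac12\int_0^1\operatorname{tr}\{A'\Sigma(A+xA')\}\,dx. \tag{3}
$$

Write $H=H_P$ and $Q=Q_P$. After scaling the loss by a constant, we may assume $Q\preceq H$. Put $q(t)=\operatorname{tr}\{Q\Sigma(tH)\}$. Then $q$ is nondecreasing, $0\le q\le C\varepsilon^2$, and $\operatorname{mmse}_\pi(t)=E\|\theta_0\|_Q^2-q(t)$.

Let $w$ be the exact posterior given $n$ records from $P_{\theta_0}$. Let $\nu=\gamma n$, and let $S'$ be a further observation from $\mathcal G(\nu Q)$, independent of the records given $\theta_0$. Applying (3) with $w$ as the prior gives
$$
\frac\nu2E\|m_w\|_Q^2\le E\log\int e^{\theta^\top S'-\nu\|\theta\|_Q^2/2}\,dw(\theta).
$$
The right side is a difference of two expectations of the form in Lemma 4. Apply that lemma conditionally on $(\theta_0,S')$, using Lemma 3(ii) and (iii) with $b=1$. The right side is then at most
$$
F(nH+\nu Q)-F(nH)+Cn\varepsilon^3\le\frac\nu2q(n+\nu)+Cn\varepsilon^3 .
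$$
The Bayes risk from the records is $E\|\theta_0\|_Q^2-E\|m_w\|_Q^2$. This proves (b) for quadratic loss.

For KL loss, reset $\widehat\Delta$ to zero whenever $|\widehat\Delta|>K\varepsilon$, where $K$ is a large constant, and call the result $\widehat\Delta'$. The function $D_{P_\theta}$ is nondecreasing along rays from zero. So Lemma 1 gives $\|\widehat\Delta'-\theta\|^2_{H}\le2D_{P_\theta}(\widehat\Delta-\theta)+C\varepsilon^3$ in both cases. Apply the quadratic bound to $\widehat\Delta'$. ∎

### S4. Transferring an arbitrary Gaussian rule

**Proposition 1.** *Let $\mathcal T\subset\{|\theta|\le\varepsilon\}$ be finite, with $\varepsilon\le\varepsilon_0$. Let $cI\preceq H\preceq CI$, $0\preceq Q\preceq CH$, $0<\gamma\le1/10$, $b=\lceil\varepsilon^{-1/4}\rceil\le\gamma^3n$ and $\omega\ge C\varepsilon^{9/4}$. Suppose some estimator in $\mathcal G(nH)$ has $\|\cdot\|_Q^2$-risk at most $R(\theta)$ on $\mathcal T$.*

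*Then there is a rule $\hat\theta$, with values in the convex hull of $\mathcal T$, such that*
$$
E\|\hat\theta-\theta_0\|_Q^2\le R(\theta_0)+C\gamma\varepsilon^2+C\omega/\gamma^3
$$
*whenever $\theta_0\in\mathcal T$ and the functions $\xi_j$ are independent and identically distributed of type $(b,H,\theta_0,\omega)$. The rule uses at most $(1+\gamma)n/b$ of the $\xi_j$, and only up to additive constants.*

*Proof.* Scale so that $Q\preceq H$. Fix a prior $\pi$ on $\mathcal T$, and define $F$, $\Sigma$ and $q$ as in Section S3.

*Step 1: a rule for this prior.* Put $a=\gamma^2n$ and $\nu=\gamma^3n$. For integers $0\le i\le1/(5\gamma)$, the numbers $t_i=b\lceil(n+4ai)/b\rceil$ lie in $[n,(1+\gamma)n]$. The intervals $[t_i-2a,t_i+\nu]$ are disjoint. Hence some $t=t_i$ satisfies
$$
q(t+\nu)-q(t-2a)\le C\gamma\varepsilon^2. \tag{4}
$$
Let $w\propto\pi\exp(\sum_{j\le t/b}\xi_j)$. Generate an independent Brownian motion $B_v$ with covariance $vQ$. Let $\hat\theta_v$ be the mean of $w$ after tilting by $\exp(\theta^\top B_v-v\|\theta\|_Q^2/2)$. The rule reports $\hat\theta_v$ at a uniformly chosen $v\in[0,\nu]$.

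*Step 2: its average risk.* Assign to each $\theta_0\in\mathcal T$ any distribution for the $\xi_j$ of the required type. Draw $\theta_0\sim\pi$ and define
$$
\Phi(x,v)=E\log\int\exp\{x\theta^\top Q\theta_0+\theta^\top B_v-v\|\theta\|_Q^2/2\}\,dw(\theta).
$$
Itô's formula gives
$$
\Phi(0,v)=-\frac12\int_0^vE\|\hat\theta_{v'}\|_Q^2\,dv'\ge-Cv\varepsilon^2 .
$$
Jensen's inequality in $B_v$ gives $\Phi(-a,v)\le\Phi(-a,0)$. Since $\Phi$ is convex in $x$, for $v\le\nu$ we get
$$
E\hat\theta_v^\top Q\theta_0=\partial_x\Phi(0,v)\ge\frac{\Phi(0,v)-\Phi(-a,v)}a\ge-\frac{\Phi(-a,0)}a-C\gamma\varepsilon^2 .
$$
Expanding the square, the average risk of the rule is at most
$$
E\|\theta_0\|_Q^2+\frac2a\Phi(-a,0)-\frac2\nu\Phi(0,\nu)+C\gamma\varepsilon^2. \tag{5}
$$
Let $\Phi^G$ be the same function for Gaussian increments. Lemma 4, applied conditionally on $(\theta_0,B_v)$, gives $|\Phi-\Phi^G|\le4t\omega$. Substituting $\Phi^G$ in (5) therefore costs at most $C\omega/\gamma^3$.

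*Step 3: two Gaussian bounds.* At $(x,v)=(\nu,\nu)$, the tilt is the likelihood of an observation from $\mathcal G(\nu Q)$. Thus
$$
\Phi^G(\nu,\nu)=F(tH+\nu Q)-F(tH)\ge\tfrac\nu2q(t),\qquad \partial_x\Phi^G(\nu,\nu)=\operatorname{tr}\{Q\Sigma(tH+\nu Q)\}\le q(t+\nu).
$$
Convexity in $x$ yields
$$
-\frac2\nu\Phi^G(0,\nu)\le2q(t+\nu)-q(t). \tag{6}
$$

Next, let $S'\sim\mathcal N\{(tH-aQ)\theta_0,tH\}$. Then
$$
\Phi^G(-a,0)+F(tH)=E\log\int e^{\theta^\top S'-t\|\theta\|_H^2/2}\,d\pi(\theta).
$$
As a function of $S'$, the integral is a probability density with respect to $\mathcal N(0,tH)$. By Gibbs' inequality, its expected logarithm is at most the KL divergence of the marginal law of $S'$ from $\mathcal N(0,tH)$. That divergence equals $F(A')$, where
$$
A'=(tH-aQ)(tH)^{-1}(tH-aQ)=tH-2aQ+a^2QH^{-1}Q/t .
$$
Since $QH^{-1}Q\preceq Q\preceq H$, we have $A'\succeq(t-2a)H$ and $tH-A'\succeq(2a-a^2/t)Q$. By (3),
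$$
\frac2a\Phi^G(-a,0)\le-\frac2a\{F(tH)-F(A')\}\le-(2-a/t)\,q(t-2a). \tag{7}
$$

Combining (4)–(7), the average risk is at most $\operatorname{mmse}_\pi(t)+\eta$, where $\eta=C\gamma\varepsilon^2+C\omega/\gamma^3$. Also $\operatorname{mmse}_\pi(t)\le\operatorname{mmse}_\pi(n)\le\int R\,d\pi$.

*Step 4: removing the prior.* For each rule, consider the vector in $\mathbb R^{\mathcal T}$ whose $\theta_0$ coordinate is its supremum risk over distributions of the required type, minus $R(\theta_0)$. The assignment in Step 2 was arbitrary. So for every $\pi$, one of these vectors has $\pi$-average at most $\eta$. By the separating hyperplane theorem, some convex combination of the vectors has all coordinates below $2\eta$. Randomize among the corresponding rules. ∎

### S5. Proof of Theorem 2

Write $\rho=\rho_n$ and take $\gamma\le1/10$. It suffices to obtain each conclusion with $C\gamma$ in place of $\gamma$.

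**(A) implies (B).** Fix $M$ and $P\in\mathcal P_n$. Put $\varepsilon=M\rho$ and $\mathcal T=\Theta_n(\Delta_P,\varepsilon)-\Delta_P$. For $\theta\in\mathcal T$, Lemma 1 gives $P_\theta\in\mathcal P_n(CM)$ and $\|H_{P_\theta}-H_P\|_{\rm op}\le C\varepsilon$. By (A) and stability, for large $n$ some Cox estimator has risk at most $R_n(\Delta_P+\theta,H_P)+2\gamma\rho^2$ at each $P_\theta$.

Apply Theorem 1(b) with external score $r+Z^\top\Delta_P$. For every finitely supported prior on $\mathcal T$,
$$
\operatorname{mmse}_\pi\{(1+\gamma)^2n\}\le\int R_n(\Delta_P+\theta,H_P)\,d\pi(\theta)+3\gamma\rho^2 .
$$
On any finite subset of $\mathcal T$, the separation argument of Step 4 gives a Gaussian estimator with values in $\{|\theta|\le\varepsilon\}$ and risk at most $R_n+4\gamma\rho^2$. For fixed $n$, the risks of such bounded estimators are equicontinuous in $\theta$. A sufficiently fine finite net, together with stability, gives the bound $R_n+6\gamma\rho^2$ on all of $\mathcal T$.

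**(B) implies (A).** Fix $M$. Let $P\in\mathcal P_n(M)$ be the true law, and write $\Delta=\Delta_P$. All bounds below are uniform in $P$.

*Step 1: the pilot.* Use $\lfloor\gamma n/2\rfloor$ disjoint pairs of subjects. Let $\check\Delta$ maximize the sum of the within-pair log partial likelihoods over a maximal $\rho$-separated subset of $\Theta_n$.

A pair contributes only if a failure occurs while both members are at risk. Given the covariates, this has probability at least $\kappa^{-2}\{1-\exp(-e^{f(Z_1)}/\kappa)\}$. The identity of the failing member is then logistic with log odds $f(Z_1)-f(Z_2)$. Let $l(y)$ be the pair's log partial likelihood at $y\in\Theta_n$. Then
$$
c|y-\Delta|^2\le E\{l(\Delta)-l(y)\}\le C|y-\Delta|^2,\qquad |l(x)-l(y)|\le|(x-y)^\top(Z_1-Z_2)| .
$$
For the lower bound, restrict to the event where $f(Z_1)$, $f(Z_2)$ and $(y-\Delta)^\top(Z_1-Z_2)$ are bounded by a large constant, and argue as in Lemma 1(a).

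By the sub-Gaussian Hoeffding inequality, a net point at distance $h\ge C\rho$ from $\Delta$ beats the nearest net point with probability at most $\exp(-c\gamma nh^2)$. Iterating (C4), at most $\exp\{(j+1)A_{1/2}n\rho^2\}$ net points lie within $2^j\rho$ of $\Delta$. Summing over dyadic shells gives a constant $M_0\ge1$, independent of $n$, such that with $\varepsilon=M_0\rho$,
$$
E\big[|\check\Delta-\Delta|^2\,1\{|\check\Delta-\Delta|>\varepsilon\}\big]=o(\rho^2). \tag{8}
$$
Condition on a pilot with $|\check\Delta-\Delta|\le\varepsilon$. From now on, compute the statistics of Section 3.1 with the score $r+Z^\top\check\Delta$.

Let $\zeta_0$ be the stability constant for $\gamma$ and the eigenvalue bounds of Lemma 1. Put $M_1=M_0+1/\zeta_0$ and $\gamma_1=\gamma/M_0^2$. Choose $\zeta>0$ so small that $CM_1\zeta\le\min(\zeta_0,\gamma\gamma_1^3)$.

*Step 2: the information distances.* Let $\overline V$ be the average of $V_j/b$ over $J=\lfloor\gamma n/b\rfloor$ new strata. For a unit vector $v$, we have $0\le v^\top V_jv/b\le\max_{i\le b}(v^\top Z_i)^2$, which has sub-exponential norm at most $C\log(2b)$. By Lemma 3(i) and Bernstein's inequality, for each fixed $x\in(0,1)$ and large $n$,
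$$
\Pr\{|v^\top(\overline V-H_P)v|>x\}\le2\exp\{-cJx^2/\log^2(2b)\}.
$$
The ratio of $J/\log^2(2b)$ to $n\rho^2$ tends to infinity. Take a maximal $\zeta\rho$-separated subset of $\Theta_n(\check\Delta,M_1\rho)$. By (C4) and a union bound, with probability $1-o(1)$ every difference $u$ of its points satisfies $|u^\top(\overline V-H_P)u|\le\zeta\rho^2/2$.

Fix a countable subfamily of $\mathcal P_n$ whose pairs $(\Delta,H)$ are dense among those of $\mathcal P_n$. Let $\check P$ be its first member satisfying $|\Delta_{\check P}-\check\Delta|\le(M_0+M+1)\rho$ and $|u^\top(\overline V-H_{\check P})u|\le\zeta\rho^2$ for all these $u$. If there is none, report $\check\Delta$.

On the event just described, $\check P$ exists for large $n$, by Lemma 1(c) and because $P$ is a neighbor of a member of $\mathcal P_n$. Write $\check H=H_{\check P}$. Both information matrices have bounded norm, so approximation by net points gives
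$$
\big|\|y-y'\|_{\check H}^2-\|y-y'\|^2_{H_P}\big|\le CM_1\zeta\rho^2\quad\text{for all }y,y'\in\Theta_n(\check\Delta,M_1\rho). \tag{9}
$$

*Step 3: the local rule.* Let $\check\Delta+\mathcal T$ be a maximal $\zeta\rho$-separated subset of $\Theta_n(\check\Delta,\varepsilon)$. Apply (B) at $\check P$ with radius $(2M_0+M+1)\rho$. After translation, it provides an estimator in $\mathcal G\{(1+\gamma)n\check H\}$ whose risk on $\mathcal T$ is at most $R_n(\check\Delta+\theta,\check H)+\gamma\rho^2$.

Let $\theta^*=\Delta-\check\Delta$, and choose $\theta_0\in\mathcal T$ within $\zeta\rho$ of it. For any quadratic form and any probability measure $w$ on $\mathcal T$,
$$
\|m_w-\theta_0\|^2=\int\|\theta-\theta_0\|^2\,dw-\frac12\iint\|\theta-\theta'\|^2\,dw\,dw .
$$
With (9), this gives
$$
\big|\|m_w-\theta_0\|^2_{\check H}-\|m_w-\theta^*\|^2_{H_P}\big|\le CM_1\zeta\rho^2. \tag{10}
$$
By (10) and Lemma 3(i), for large $n$ the functions $\ell_j-\ell_j(\theta^*)$ from fresh strata have type $(b,\check H,\theta_0,CM_1\zeta\rho^2)$.

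Apply Proposition 1 with $(1+\gamma)n$, $\gamma_1$, $\check H$ and $Q_{\check P}$, and report $\check\Delta+\hat\theta$. The rule is computable from the data because it ignores additive constants. It satisfies
$$
E\|\hat\theta-\theta_0\|_{Q_{\check P}}^2\le R_n(\check\Delta+\theta_0,\check H)+C\gamma\rho^2\le R_n(\Delta,H_P)+C\gamma\rho^2,
$$
where the last step uses (9) and stability. For KL loss, (10) and Lemma 1(b) allow us to replace the left side by $EL_P(\hat\theta-\theta^*)$ at a cost of $C\gamma\rho^2$. For squared error, this follows from $|\theta_0-\theta^*|\le\zeta\rho$.

The reported estimate always lies in the convex hull of $\Theta_n$ and within $\varepsilon$ of $\check\Delta$. Its loss is therefore at most $C(|\check\Delta-\Delta|^2+\varepsilon^2)$. By (8), the exceptional events of Steps 1 and 2 contribute $o(\rho^2)$. At most $(1+5\gamma)n$ subjects have been used. ∎

### S6. Proof of Theorem 3

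We use three known results. The first two concern $y\sim\mathcal N(\mu,I_k/n)$; see Wasserman (2006, Chapter 7).

- **James–Stein bound.** Some estimator has risk at most $2/n+\alpha_n|\mu|^2/(\alpha_n+|\mu|^2)$ for every $\mu$.
- **Pinsker's theorem.** If $k\to\infty$ and $d/\alpha_n$ has a positive finite limit, the minimax risk over $|\mu|^2\le d$ is $\{1+o(1)\}\alpha_nd/(\alpha_n+d)$.
- **Bourgain and Tzafriri (1987).** For each $\gamma>0$ there is $c_\gamma>0$ such that, for large $p'$, every $p'\times p'$ matrix with zero diagonal and norm at most one has a principal submatrix of order at least $c_\gamma p'$ with norm at most $\gamma$.

We also use that Gaussian minimax risk over a compact set equals the supremum of the Bayes risks. Drop the subscript $n$ from $\rho$, $\alpha$, $\sigma$ and $R^*$.

*Entropy and stability.* A $\zeta h$-separated subset of $\Theta_n(x,h)$ has at most $\binom{p'}s(3/\zeta)^{k+s}$ points, so (C4) holds. The function $R^*$ is $1$-Lipschitz in each of $d$, $\alpha$ and $\sigma$, and
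$$
0\le\rho^2-R^*(d)\le\rho^4/(d-\rho^2)\qquad(d>\rho^2). \tag{11}
$$
Consider two pairs as in the definition of stability. If $|\Delta|\le\rho/\sqrt\zeta$, then, because $0\in\Theta_n$, the values $\|\Delta\|_H^2$ and $\|\Delta'\|_{H'}^2$ differ by $O(\sqrt\zeta\rho^2)$. Otherwise both are at least of order $\rho^2/\zeta$, and (11) applies. So $R^*(\|\Delta\|_H^2)$ is stable.

*Decomposition.* The experiment $\mathcal G(nH)$ amounts to observing $H^{1/2}\Delta$ with noise $\mathcal N(0,I/n)$. Let $\mu_1$ be the projection of $H^{1/2}\Delta$ on the span of the first $k$ columns of $H^{1/2}$, and let $\mu_2$ be the remainder. The two components have independent noise, and $|\mu_1|^2+|\mu_2|^2=\|\Delta\|_H^2$. The vector $\mu_2$ lies in a union of $\binom{p'}s$ subspaces of dimension $s$.

*Proof of (a).* We verify (B). Estimate $\mu_1$ by the James–Stein bound. If $s=0$, then $\mu_2=0$.

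Otherwise, on the local set in (B), $\mu_2$ lies in a known compact set covered by $N\le\binom{p'}s(CM/\zeta)^s$ balls of radius $\zeta\rho$. Under any prior, the mutual information between $\mu_2$ and its observation is at most $\log N+n\zeta^2\rho^2/2$. This information equals half the integral of the Bayes risk over sample sizes in $[0,n]$, by (3). Since the Bayes risk decreases, its value at $n$ is at most
$$
2n^{-1}\log N+\zeta^2\rho^2\le\{1+o(1)\}\sigma+\zeta^2\rho^2 .
$$
As $\zeta$ is arbitrary, some estimator $\hat\mu_2$ has maximum risk at most $\sigma+o(\rho^2)$.

The extra information $\gamma nH$ in (B) supplies an independent observation of $\mu_2$. Choose whichever of $0$ and $\hat\mu_2$ is closer to it. Expanding the two squared distances shows that the selected error norm exceeds the smaller one by at most $2|\chi|/\sqrt{\gamma n}$, with $\chi$ standard normal. Since $1/n=o(\rho^2)$, the total risk is at most
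$$
\frac{\alpha|\mu_1|^2}{\alpha+|\mu_1|^2}+\min(|\mu_2|^2,\sigma)+o(\rho^2).
$$
The first term is nondecreasing and $1$-Lipschitz in $|\mu_1|^2$. Given $|\mu_1|^2+|\mu_2|^2=d$, the first two terms therefore have their largest sum at $|\mu_2|^2=\min(d,\sigma)$, where it equals $R^*(d)$. This proves (B).

Apply Theorem 2 with $\lfloor n/(1+\gamma)\rfloor$ in place of $n$, which changes $R^*$ by at most $C\gamma\rho^2$. Letting $\gamma\to0$ slowly proves (a).

*Proof of (b).* By (11) and monotonicity, it suffices to treat $d_n\le M\rho^2$ for each fixed $M$. Put $d_{(2)}=\min(d_n,\sigma)$ and $d_{(1)}=d_n-d_{(2)}$. Passing to subsequences, assume that $\alpha$, $d_{(1)}$ and $d_{(2)}$, divided by $\rho^2$, all converge. Fix a small $\gamma$ and work in $\mathcal G\{(1+\gamma)nH\}$ with $H=H_{P^0}$. We construct independent priors for $\mu_1$ and $\mu_2$ with $|\mu_i|^2\le(1-\gamma)d_{(i)}$.

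Pinsker's theorem gives a prior for $\mu_1$ with Bayes risk at least
$$
(1-C\gamma)\frac{\alpha d_{(1)}}{\alpha+d_{(1)}}-o(\rho^2).
$$
If $\alpha$ or $d_{(1)}$ is $o(\rho^2)$, take $\mu_1=0$ instead.

If $d_{(2)}=o(\rho^2)$, take $\mu_2=0$. Otherwise, project the last $p'$ columns of $H^{1/2}$ off the span of the first $k$. Their Gram matrix is a Schur complement of $H$, so its eigenvalues lie in $[c,C]$. Normalize these vectors to unit length. By the Bourgain–Tzafriri theorem, at least $c'_\gamma p'$ of them have Gram matrix between $(1-\gamma)I$ and $(1+\gamma)I$.

We use the standard block prior (Johnstone, 2019, Chapter 8). Form $s$ disjoint groups of $g=\lfloor c'_\gamma p'/s\rfloor$ of these vectors. In each group, independently, give one uniformly chosen vector the coefficient $h$, where $sh^2=(1-4\gamma)d_{(2)}$. Then $|\mu_2|^2\le(1-\gamma)d_{(2)}$.

The loss is at least $1-\gamma$ times the squared error in these coefficients, and their information matrix is at most $(1+\gamma)^2nI$. In that more informative orthogonal experiment, the standardized height $z=(1+\gamma)\sqrt n\,h$ tends to infinity and eventually satisfies $z^2\le2(1-\gamma)\log g$. The posterior probability of the true position in a group is at most
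$$
\exp\Big\{z\Big(z+\chi_0-\max_{1\le j<g}\chi_j\Big)\Big\},
$$
where the $\chi_j$ are independent standard normals. This tends to zero in probability. So the Bayes risk for $\mu_2$ is at least $(1-C\gamma)d_{(2)}-o(\rho^2)$.

The first $k$ coordinates are unrestricted. Hence each pair $(\mu_1,\mu_2)$ corresponds to a vector $\theta\in\Theta_n$ with $\|\theta\|_H^2\le(1-\gamma)d_n$ and $|\theta|\le C\sqrt M\rho$. For large $n$, Lemma 1 shows that $P^0_\theta\in\mathcal P_n$ and $\|\theta\|^2_{H_{P^0_\theta}}\le d_n$. The two Bayes risks add to at least $R^*(d_n)-C\gamma\rho^2-o(\rho^2)$. Theorem 1(b) transfers this bound to $n$ censored records, with error $O(\rho^3)$ for fixed $M$ and $\gamma$. Letting $\gamma\to0$ completes the proof. ∎
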